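# Margin Based Active Learning with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning when nothing is assumed about the labels and the learned rule may abstain at cost $1/2-p$. For linear separators through the origin, any isotropic log-concave distribution on $R^d$, and any fixed $p\in(0,1/2)$, we give a polynomial time algorithm whose risk exceeds the error of the best separator by at most $\epsilon$. Its number of labels is polynomial in $d$ and nearly logarithmic in $1/\epsilon$. The degree of the polynomials depends on $p$ but not on $\epsilon$. We also determine when such label savings exist in general, for any class of finite VC dimension and any fixed, known marginal, ignoring running time. They exist exactly when the disagreements among nearby hypotheses are mostly confined to a small subregion.

## 1 Introduction

An active learner sees many unlabeled examples and pays only for the labels it requests. The main hope is for *exponential savings*: a number of labels that grows like $\log(1/\epsilon)$ instead of a power of $1/\epsilon$. Balcan, Broder and Zhang [3] obtained such savings for linear separators under the uniform distribution, without noise or with bounded noise. Their algorithm requests labels in a shrinking band around the current separator, a band much smaller than the full region of uncertainty. They asked whether the method can be made efficient in the general, noisy case. They suggested the agnostic learner of Kalai et al. [16] as a tool, and also asked about log-concave distributions.

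The statistical analysis was extended to log-concave distributions in [4]. Efficient active learners are now known under Massart noise and for a range of Tsybakov exponents [19, 24]. These models assume that the Bayes classifier is linear.

For arbitrary labels there are two obstacles. Let $\nu$ be the error of the best separator. Reaching error $\nu+\epsilon$ can take $\Omega(\nu^2/\epsilon^2)$ labels [15]. It also has statistical query complexity $d^{\Omega(1/\epsilon^2)}$, even for Gaussian data [11]. Efficient agnostic algorithms therefore give up a multiplicative factor. Awasthi, Balcan and Long [2] achieve $O(\nu)+\epsilon$, and Zheng [25] does so for passively learning separators with a bias. Daniely [9] achieves $(1+\mu)\nu+\epsilon$ on the sphere by running polynomial regression inside a band. In these guarantees the excess error does not vanish with $\epsilon$.

A different line of work uses Chow's risk [8]. Here the rule may abstain at a cost $1/2-p$, say $0.49$, just below that of a coin flip. The benchmark is still $\nu$. Bousquet and Zhivotovskiy [6] showed that this gives fast passive rates. Puchkin and Zhivotovskiy [22] showed that it gives exponential savings whenever the disagreement coefficient is bounded. Their algorithm maintains a version space and minimizes the 0-1 loss over it. For the uniform distribution their bound is of order $d^{3/2}p^{-2}\log^2(d/(p\epsilon))$. The algorithm of Zhu and Nowak [26] is efficient given a regression oracle, but it assumes that the conditional label probability lies in, or very near, a known class.

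In this paper we show that abstention, combined with margin based sampling, removes the computational obstacle as well as the statistical one.

**Our Contributions:** The first two items concern separators through the origin, isotropic log-concave marginals and arbitrary labels.

- For every fixed $p$ we reach Chow risk $\nu+\epsilon$ with $d^{q(p)}\,\tilde O(\log(1/\epsilon))$ labels and expected time $d^{q(p)}\,\tilde O(1/\epsilon)$ (Theorem 3). For Gaussian or uniform data $q(p)=O(p^{-2}\log^2(1/p))$. To our knowledge, no polynomial time algorithm with this risk was known, even with all labels available. The proof reduces the problem to $O(\log(1/\epsilon))$ calls to a passive agnostic learner, at an accuracy that *does not depend on $\epsilon$* (Theorem 2).
- If running time is ignored, $\tilde O(dp^{-2}\log(1/\epsilon))$ labels suffice, and $\Omega(dp^{-2}\log(p/\epsilon))$ are necessary for small $p$ and $\epsilon/p$ (Theorems 3 and 4). If the abstention cost is below a small universal constant, we get $\tilde O(d\log(1/\epsilon))$ labels and time $\tilde O(d^2/\epsilon)$ simultaneously (Theorem 1).
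- For any VC class and any fixed, known marginal, we bound the label complexity from both sides by the size of the best sampling subregions (Theorem 5). We then show that polylogarithmic label complexity is equivalent to the existence of small subregions, and also to a purely metric condition. The same condition characterizes when error $O(\nu)+\epsilon$ is reachable with polylogarithmically many labels *without* abstention (Theorem 6). These results are statistical only.

**Structure of this paper:** Section 2 gives the definitions and the main procedure. Section 3 treats small abstention costs, where the idea is simplest, and Section 4 treats every cost below $1/2$. Section 5 contains the general analysis and Section 6 a discussion. Standard facts and geometric estimates are in the appendices.

## 2 Definitions and Notation

Examples $(x,y)$ are drawn independently from a distribution $P$ on $X\times\{\pm1\}$ with marginal $P_X$. The learner sees $x$ and may request $y$. For classifiers $f,f':X\to\{\pm1\}$ let $\mathrm{err}(f)=\Pr(f(x)\ne y)$ and $\rho(f,f')=\Pr(f(x)\neq f'(x))$. For a class $H$ let $\nu=\inf_{h\in H}\mathrm{err}(h)$.

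A *rule* is a map $g:X\to\{-1,0,1\}$, where $0$ means abstention. For $p\in(0,1/2)$ its risk is
$$R(g)=\Pr(g(x)=-y)+(1/2-p)\Pr(g(x)=0).$$
The rule $(f+f')/2$ abstains where $f$ and $f'$ disagree. Exactly one of them errs at such a point, so
$$R\big((f+f')/2\big)=\tfrac12\big(\mathrm{err}(f)+\mathrm{err}(f')\big)-p\,\rho(f,f').\qquad(1)$$
A subscript $Q$ indicates that a quantity is computed under $Q$ instead of $P$. The notation $\tilde O(a)$ hides powers of $\log a$ and $\log(1/\delta)$, where $\delta$ is the failure probability. Time counts arithmetic operations.

Until the end of Section 4, $P_X$ is an unknown isotropic log-concave distribution on $R^d$, $d\ge2$. The class $H$ consists of the separators $h_w(x)=\mathrm{sign}(w\cdot x)$ with $\|w\|=1$, and $h^*=h_{w^*}$ has error $\nu$. The universal constants $c_0\le1\le C_0$ are those of Lemma 4 in Appendix B. Given $\epsilon,\delta\in(0,1/2)$, put
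$$r_k=2^{1-k},\qquad s=\lceil\log_2(2C_0/\epsilon)\rceil,\qquad \delta'=\delta/(5s),\qquad \ell=\ln(1/\delta').$$

We use the following version of the hinge loss step of [2]. It is proved in Appendix B.

**Lemma 1.** *There are universal constants $\lambda_0\ge1$, $\tau\in(0,1)$ and an algorithm* Update *with the following properties. Given a unit vector $w$ and $r\in(0,2]$, it uses $O(d\ell)$ independent pairs $(x,z)$, $z\in\{\pm1\}$, conditioned on $x\in T=\{|w\cdot x|\le\lambda_0r\}$. In time $O(d^2\ell^2)$ it returns a unit vector $w'$ with $\|w'-w\|\le 2r$. If*
$$\|w-w^*\|\le r\quad\text{and}\quad \Pr(x\in T,\ z\ne h^*(x))\le\tau r,$$
*then $\|w'-w^*\|\le r/2$ with probability at least $1-\delta'$.*

Our algorithms for linear separators are instances of Procedure 1, shown in Figure 1. They differ in the *band routine*.

> **Input:** $\epsilon,\delta$; a band factor $\lambda\ge\lambda_0$; a gain $\xi\in(0,1]$; a band routine
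>
> **Output:** a rule $G_0$
>
> Let $w_0$ be any unit vector.
>
> **iterate** $k=0,\dots,s-1$
> - let $S_k=\{x:|w_k\cdot x|\le\lambda r_k\}$
> - the band routine supplies a rule $g_k$ on $S_k$, and a source of labels $z$ for points of $S_k$
> - let $g_k=h_{w_k}$ outside $S_k$
> - let $w_{k+1}=\text{Update}(w_k,r_k)$, run with the labels $z$
>
> Let $G_s=h_{w_s}$.
>
> **iterate** $k=s-1,\dots,0$
> - estimate $R(g_k)-R(G_{k+1})$ to within $\xi r_k/2$ on fresh examples, requesting labels only where the two rules differ
> - let $G_k=g_k$ if the estimate is at most $-\xi r_k/2$, and $G_k=G_{k+1}$ otherwise

**Fig. 1.** Margin based active learning with abstention

## 3 The Log-Concave Case with a Small Abstention Cost

We first describe the idea informally. A margin based learner loses track of $w^*$ only in a round whose band is too noisy. In such a band $h^*$ makes many mistakes, so a rule that abstains there can be strictly *better* than $h^*$. The learner does not need to recognize this round. It keeps one candidate from every round and chooses among them at the end.

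Call round $k$ *sound* if $\|w_k-w^*\|\le r_k$ implies at least one of
$$\Pr(x\in S_k,\ z\ne h^*(x))\le\tau r_k,\qquad(2)$$
$$R(g_k)\le\nu-\xi r_k.\qquad(3)$$

**Lemma 2.** *Suppose that each round, given the past, is sound with probability at least $1-2\delta'$. Then $R(G_0)\le\nu+\epsilon$ with probability at least $1-\delta$. The backward pass uses $O(s\lambda^2\xi^{-2}\ell)$ labels and $O(\lambda\xi^{-2}\ell/\epsilon)$ unlabeled examples.*

*Proof.* By Lemma 1 we always have $\|w_j-w_k\|\le4r_k$ for $j>k$. The rule $G_{k+1}$ is $h_{w_s}$ or some $g_j$ with $j>k$. So $g_k$ and $G_{k+1}$ can differ only in their bands or where their separators disagree. By Lemma 4(a,b), this set has probability at most $6C_0\lambda r_k$.

The difference of the two losses lies in $[-1,1]$ and vanishes where the rules agree. By Bernstein's inequality, $O(\lambda\xi^{-2}\ell/r_k)$ examples give the required estimate with probability $1-\delta'$. With probability $1-\delta'$, only $O(\lambda^2\xi^{-2}\ell)$ of them need a label; we abort if more do. Since $\sum_{k<s}1/r_k=O(1/\epsilon)$, the counts follow.

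By a union bound, with probability $1-5s\delta'=1-\delta$ all rounds are sound, the guarantee of Lemma 1 holds in each round, all estimates are accurate, and we do not abort. On this event the selection step gives
$$R(G_k)\le R(G_{k+1})\qquad\text{and}\qquad R(G_k)\le R(g_k)+\xi r_k.$$
If (3) holds for some $k$, then $R(G_0)\le R(G_k)\le\nu$.

Otherwise we claim that $\|w_k-w^*\|\le r_k$ for all $k$. This holds for $k=0$ because $r_0=2$. If it holds for $k$, soundness gives (2), and Lemma 1 gives the claim for $k+1$. By Lemma 4(b), $R(G_0)\le\mathrm{err}(h_{w_s})\le\nu+C_0r_s\le\nu+\epsilon$. □

By Lemma 4(a), one sample from a band in round $k$ costs $O(1/r_k)$ unlabeled examples in expectation. Thus $n$ band samples per round cost $O(n/\epsilon)$ unlabeled examples in total.

**Theorem 1.** *There is a universal constant $c^*>0$ such that the following holds whenever the abstention cost $1/2-p$ is at most $c^*$. For isotropic log-concave $P_X$ and arbitrary labels, Procedure 1 finds a rule of risk at most $\nu+\epsilon$ with probability $1-\delta$, using $O(d\ell\log(1/\epsilon))$ labels and expected time $O(d^2\ell^2/\epsilon)$.*

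*Proof.* Let $g_k$ abstain on all of $S_k$, and let $z$ be the true label $y$. Take $\xi=\tau/2$, a constant $\lambda\ge\lambda_0$ with $C_0e^{-c_0\lambda}\le\tau/4$, and $c^*=\tau/(4C_0\lambda)$. Suppose that $\|w_k-w^*\|\le r_k$ and that (2) fails. By Lemma 4(a,b),
$$\begin{aligned}R(g_k)-\nu&\le c^*\Pr(S_k)-\Pr(x\in S_k,\,y\ne h^*(x))+\Pr(x\notin S_k,\,h_{w_k}(x)\ne h^*(x))\\&\le(1/4-1+1/4)\,\tau r_k=-\xi r_k.\end{aligned}$$
So every round is sound, and Lemmas 1 and 2 give the result. □

## 4 The Log-Concave Case with Any Cost Below One Half

When the cost is close to $1/2$, abstaining on the whole band is too expensive. We need to find the part of the band where the labels leave the choice open.

To do this we call a passive learner twice. The first call fits the labels. The second fits the labels while being rewarded for disagreeing with the first. If the first answer is far from $h^*$, then $h^*$ shows that this reward can be collected, and abstaining where the two answers differ beats $h^*$. If the first answer is close to $h^*$, we use its predictions as cleaned labels in Update.

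The two-step structure comes from the star and mid-point algorithms [1, 6, 22]. We implement the reward by relabeling, as in agnostic boosting [17]. This leaves the marginal unchanged, so the passive learner may be distribution-specific and improper.

An *$\eta$-accurate band learner* is an algorithm $\mathcal A$ with the following property. Let $Q$ be any distribution whose marginal is $P_X$ conditioned on a band $\{|w\cdot x|\le b\}$. From $m$ examples of $Q$, with probability $1-\delta'$, $\mathcal A$ returns a classifier $f$ with $\mathrm{err}_Q(f)\le\inf_{h\in H}\mathrm{err}_Q(h)+\eta$.

> **Input:** a band $S_k$; a band learner $\mathcal A$
>
> **Output:** a rule $g_k$ on $S_k$ and labels $z$
>
> - Let $Q$ be $P$ conditioned on $S_k$. Run $\mathcal A$ on $Q$ to get $f$.
> - Let $Q'$ be $Q$ with each label replaced by $-f(x)$ with probability $2p/(1+2p)$. Run $\mathcal A$ on fresh examples of $Q'$ to get $f'$.
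> - Let $g_k=(f+f')/2$ and $z=f(x)$.

**Fig. 2.** The band routine for a general cost

**Theorem 2.** *Let $P_X$ be isotropic log-concave, let the labels be arbitrary, and let $p\in(0,1/2)$. There is $\eta=\Theta(p/\log(1/p))$ such that, given any $\eta$-accurate band learner $\mathcal A$ with sample size $m$, Procedure 1 with the routine of Figure 2 finds a rule of risk at most $\nu+\epsilon$ with probability $1-\delta$. It calls $\mathcal A$ $2s$ times and uses*
$$O\Big(\big(m+p^{-2}\log^2(1/p)\,\ell\big)\log(1/\epsilon)\Big)$$
*labels. The remaining work takes $\mathrm{poly}(d,m,1/p,\ell)/\epsilon$ unlabeled examples, operations and evaluations of the outputs of $\mathcal A$, in expectation.*

*Proof.* Take
$$\lambda=\max\Big(\lambda_0,\ \frac1{c_0}\ln\frac{4C_0}{p\tau}\Big),\qquad\eta=\frac{p\tau}{8C_0\lambda},\qquad\xi=\frac{p\tau}2.$$
We show that a round is sound whenever both calls to $\mathcal A$ succeed. For every classifier $h$,
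$$(1+2p)\,\mathrm{err}_{Q'}(h)=\mathrm{err}_Q(h)+2p\big(1-\rho_Q(h,f)\big).$$
Comparing each of the two outputs with $h^*$ therefore gives
$$\begin{aligned}\mathrm{err}_Q(f)&\le\mathrm{err}_Q(h^*)+\eta,\\ \mathrm{err}_Q(f')-2p\,\rho_Q(f',f)&\le\mathrm{err}_Q(h^*)-2p\,\rho_Q(h^*,f)+2\eta.\end{aligned}$$
Averaging these and using (1), we obtain
$$R_Q(g_k)\le\mathrm{err}_Q(h^*)+2\eta-p\,\rho_Q(f,h^*).\qquad(4)$$

Now suppose that $\|w_k-w^*\|\le r_k$ and that (2) fails, so that $\Pr(S_k)\,\rho_Q(f,h^*)>\tau r_k$. We use (4) and Lemma 4(a) inside the band, and Lemma 4(b) outside it:
$$R(g_k)-\nu\le2\eta\, C_0\lambda r_k-p\tau r_k+C_0r_ke^{-c_0\lambda}\le(1/4-1+1/4)\,p\tau r_k=-\xi r_k.$$
So the round is sound, and Lemma 2 gives the risk bound.

Each forward round requests $2m$ labels, because Update uses only $z=f(x)$. The other counts follow from Lemmas 1 and 2 and the cost of sampling from a band. □

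**Theorem 3.** *For isotropic log-concave $P_X$, arbitrary labels and $p\in(0,1/2)$, a rule of risk at most $\nu+\epsilon$ can be found with probability $1-\delta$ within each of the following budgets.*

*(a) $d^{q(p)}\ell^{O(1)}\log(1/\epsilon)$ labels and expected time $d^{q(p)}\ell^{O(1)}/\epsilon$, where $q(p)$ depends only on $p$.*

*(b) The same with $q(p)=O(p^{-2}\log^2(1/p))$, if $P_X$ is standard Gaussian or uniform on a centered ball.*

*(c) $O\big(p^{-2}\log^2(1/p)\,(d+\ell)\log(1/\epsilon)\big)$ labels, with no bound on the time.*

*Proof.* We apply Theorem 2 with three band learners.

(a) A band is convex, so $P_X$ conditioned on it is log-concave. Use the learner of Fact 1(i).

(b) For the Gaussian, use Fact 1(ii) and Lemma 5. A bijection that changes only the length of $x$ carries the uniform distribution on the open ball to the Gaussian, and it preserves every $h_w$.

(c) Use empirical risk minimization. By Fact 2(i), $m=O((d+\ell)/\eta^2)$ suffices. □

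The bound in (c) is nearly optimal. Thus arbitrary labels cost little more than random classification noise.

**Theorem 4.** *There is a universal $c>0$ such that, for every isotropic log-concave $P_X$, $p\le1/8$ and $\epsilon\le cp$, any learner that reaches risk $\nu+\epsilon$ with probability $3/4$ for all label distributions needs $\Omega(dp^{-2}\log(p/\epsilon))$ labels.*

*Proof.* Let $t=3\epsilon/(c_0p)$. By a volume argument there are $M\ge t^{-(d-1)}$ unit vectors at pairwise distance at least $t$. By Lemma 4(c), their separators are at pairwise distance $\rho\ge3\epsilon/p$. Draw $h^*$ uniformly from these, and flip each of its labels independently with probability $1/2-2p$.

Then $R(g)-\nu\ge p\Pr(g(x)\ne h^*(x))$, so a successful output identifies $h^*$. The unlabeled data are independent of $h^*$. Each label carries $O(p^2)$ information about it, the capacity of this binary symmetric channel. By Fano's inequality the learner needs $\Omega(p^{-2}\log M)$ labels. □

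**Note:** Replacing abstentions by coin flips adds at most $p$ to the risk. With $\epsilon=p$, any algorithm for our problem is thus an ordinary agnostic learner with excess error $2p$. An exponent $q(p)=o(p^{-2})$ in Theorem 3(b) would therefore outperform the statistical query lower bound of [11].

## 5 A General Analysis of Sampling from a Subregion

Now let $H$ be any class of VC dimension $1\le V<\infty$, under the usual measurability conditions, and fix any marginal $P_X$. Learners in this section know $P_X$ and have unlimited time and unlabeled data. Let $\Lambda(\epsilon,p)$ be the least label budget with which risk $\nu+\epsilon$ can be reached with probability $3/4$, for every $P$ with marginal $P_X$.

Write $\mathrm B(h_0,r)=\{h\in H:\rho(h,h_0)\le r\}$. The band of [3] is useful because it is small and yet contains most of the disagreement of each nearby hypothesis. In general we measure this by
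$$\varphi(h_0,r,\kappa)=\frac1r\inf\Big\{\Pr(S):\ \Pr(x\notin S,\ h(x)\ne h_0(x))\le\kappa r\ \text{ for all }h\in\mathrm B(h_0,r)\Big\}.$$
This is a variant of the coefficient that Zhang and Chaudhuri [23] introduced for upper bounds. The value $\kappa=0$ corresponds to the full region of uncertainty. Define
$$\psi(a,b)=\sup\{\kappa\,\varphi(h_0,r,\kappa):\ h_0\in H,\ a\le r\le1,\ b\le\kappa\le1\}.$$
In the setting of Sections 3 and 4, Lemma 4 gives $\varphi=O(\log(2/\kappa))$, and so $\psi=O(1)$.

**Theorem 5.** *Let $0<\epsilon\le p<1/2$ and $\bar\psi=1+\psi(\epsilon/p,\,p/32)$. Then*
$$\Lambda(\epsilon,p)=\tilde O\big(V\bar\psi\,p^{-2}\log(1/\epsilon)\big).$$
*If $p\le1/32$ and $\epsilon\le p/32$, then for a universal $c>0$,*
$$\Lambda(\epsilon,p)\ge c\,p^{-2}\big(\psi(32\epsilon/p,\,32p)-1/8\big).$$

The term $1/8$ is harmless, since $\psi(a,b)\ge1/4$ whenever $b\le1/2$ and $H$ has two members at distance at least $a$.

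*Proof. Upper bound.* We combine the stopping rule of [22] with stratified sampling. Use radii $r=1,1/2,1/4,\dots$, down to the last value $r_{\min}\ge\epsilon/p$. Fix $h^*\in H$ with $\mathrm{err}(h^*)\le\nu+pr_{\min}/8$. Each round starts from a center $h_0\in H$ with $h^*\in\mathrm B(h_0,r)$. For $r=1$ any center will do.

Choose $J$ with $2^{-J}\in(p/32,p/16]$. For $1\le j\le J$, choose a set $S_j$ as in the definition of $\varphi(h_0,r,2^{-j})$, with $\Pr(S_j)\le2^j\bar\psi r$. Let $T_j=S_j\setminus\bigcup_{i<j}S_i$. For $h\in\mathrm B(h_0,r)$ we estimate
$$\Delta(h)=\mathrm{err}(h)-\mathrm{err}(h_0)=E\big[y\,h_0(x)\,I(h(x)\ne h_0(x))\big].$$
Points outside all the $T_j$ contribute at most $2^{-J}r\le pr/16$ in absolute value, and we ignore them. From each $T_j$ of positive probability we draw $m$ labeled examples.

Each such $h$ disagrees with $h_0$ inside $T_j$ with probability at most $2^{1-j}r$. Apply Fact 2(ii), conditionally on $T_j$, to the events $\{h\neq h_0,\ yh_0=1\}$ and $\{h\ne h_0,\ yh_0=-1\}$, and multiply by $\Pr(T_j)$. Uniformly in $h$, the contribution of $T_j$ is estimated to within
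$$O\Big(r\sqrt{\bar\psi L/m}+2^jr\bar\psi L/m\Big).$$
Here $L$ is as in Fact 2(ii), with the failure probability $1/4$ divided among all applications. Take $m\ge C\bar\psi J^2L/p^2$ for a large constant $C$, which is possible with $m=\tilde O(V\bar\psi p^{-2}\log\log(2/\epsilon))$. These errors then sum to at most $pr/16$. So our estimate satisfies $|\hat\Delta-\Delta|\le pr/8$ on $\mathrm B(h_0,r)$.

Let $f$ minimize $\hat\Delta$ on this ball, and let $F$ be the set of its members with $\hat\Delta\le\hat\Delta(f)+3pr/8$. Then $h^*\in F$ and $\mathrm{err}(f)\le\mathrm{err}(h^*)+2pr/8$. Every member of $F$ has error at most $\mathrm{err}(h^*)+5pr/8$.

- If some $f'\in F$ has $\rho(f,f')>r/2$, output $(f+f')/2$. By (1) its risk is at most $\mathrm{err}(h^*)+7pr/16-pr/2\le\nu+\epsilon$.
- Otherwise $h^*\in\mathrm B(f,r/2)$, and $f$ is the next center. After the last round, output $f$. Its error is at most $\nu+3pr_{\min}/8\le\nu+\epsilon$.

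There are at most $\log_2(1/\epsilon)$ rounds, each with at most $Jm$ labels.

*Lower bound.* Fix $h_0$, $r\ge32\epsilon/p$ and $\kappa\ge32p$, and write $\varphi=\varphi(h_0,r,\kappa)$. We build disjoint sets greedily. As long as some $h_i\in\mathrm B(h_0,r)$ has
$$A_i=\{h_i\ne h_0\}\setminus(A_1\cup\dots\cup A_{i-1})\quad\text{with}\quad a_i=\Pr(A_i)>\kappa r,$$
we add $A_i$. When this stops, the union is admissible in the definition of $\varphi$. Hence $\sum_ia_i\ge\varphi r$.

Under $P_0$, let $y=h_0(x)$ with probability $1/2+p$ at every $x$. Let $P_i$ be the same, except that on $A_i$ this probability is $1/2-\mu_i$, where $\mu_i=8pr/a_i\in[8p,1/4]$. Let $E_i$ be the event that the output $g$ equals $-h_0$ on more than half of the mass of $A_i$.

Under $P_i$ we have $\mathrm{err}(h_i)\le1/2-p+2pr-(\mu_i-p)a_i$. If $E_i$ fails, then $R(g)\ge1/2-p-(\mu_i-p)a_i/2$. Since $(\mu_i-p)a_i\ge7pr$, the excess risk is then at least $3pr/2>\epsilon$. So $E_i$ has probability at least $3/4$ under $P_i$.

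Under $P_0$ the excess risk equals $2p\Pr(g=-h_0)$, so success implies $\sum_ia_iI(E_i)\le\epsilon/p\le r/32$. Call $i$ *good* if, under $P_0$, success and $E_i$ occur together with probability at most $1/4$. Taking expectations, the other indices have total mass at most $r/8$. For good $i$, the event $E_i$ has probability at most $1/2$ under $P_0$.

Let $n_i$ be the expected number of labels requested in $A_i$ under $P_0$. For good $i$, Pinsker's inequality and the chain rule for relative entropy give
$$\frac18\le n_i\,\mathrm{KL}\big(\tfrac12+p\,\big\|\,\tfrac12-\mu_i\big)\le n_i\frac{(p+\mu_i)^2}{3/16}\le7n_i\mu_i^2.$$
Thus $n_i\ge c\,a_i^2/(pr)^2\ge c\,\kappa a_i/(p^2r)$. Summing over good $i$ gives at least $c\,p^{-2}(\kappa\varphi-1/8)$ labels. □

We can now say exactly when exponential savings survive noise. Earlier general results include the splitting index for the noise-free case [10] and a competitive algorithm for the agnostic case [21].

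Let $M(\epsilon)$ be the largest size of a subset of a ball $\mathrm B(h_0,r)$, $r\ge\epsilon$, whose pairwise distances exceed $r/2$. Its logarithm is essentially the doubling dimension studied in [7]. Call a function of $\epsilon$ *polylogarithmic* if it is $O(\log^C(1/\epsilon))$ for some $C$. Here the constants may depend on everything except $\epsilon$.

**Theorem 6.** *For a class $H$ of finite VC dimension and a fixed, known marginal $P_X$, the following are equivalent.*

*(i) For some constant $\alpha\ge1$, a polylogarithmic number of labels suffices to find, with probability $3/4$ and for all label distributions, a classifier of error at most $\alpha\nu+\epsilon$.*

*(ii) $M(\epsilon)$ is polylogarithmic.*

*(iii) For every $\kappa>0$, $\sup_{h_0,\,r\ge\epsilon}\varphi(h_0,r,\kappa)$ is polylogarithmic.*

*(iv) For every $p\in(0,1/2)$, $\Lambda(\epsilon,p)$ is polylogarithmic.*

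The fact that small subregions bound the doubling dimension was observed by Hanneke [13]. The main step here is that (i) forces (ii). It rests on an approximate form of the sunflower argument of Erdős and Rado [12].

**Lemma 3.** *Let $\mathcal F$ be a finite family of sets of VC dimension at most $V$, each of probability at most $r$. Let $K,T\ge1$ be integers and $N=(CKT^2)^V$, for a suitable universal $C$. If $|\mathcal F|\ge2K(2N)^T$, there are distinct $D_1,\dots,D_K\in\mathcal F$ and pairwise disjoint sets $Z,A_1,\dots,A_K$ with $\Pr(D_i\triangle(Z\cup A_i))\le2r/T$ for all $i$.*

*Proof.* We construct families $\mathcal F_t$ and sets $S_t$ such that:

- $|\mathcal F_t|\ge2K(2N)^{T-t}$;
- any two members of $\mathcal F_t$ differ inside $S_t$ on mass at most $tr/T^2$;
- each member has mass at most $(1-t/T)r$ outside $S_t$, and strictly less if $t\ge1$.

Start with $\mathcal F_0=\mathcal F$ and $S_0=\emptyset$. At a step $t<T$, pick distinct $D_1,D_2,\ldots\in\mathcal F_t$ for as long as possible, so that each $D_i$ meets $(D_1\cup\dots\cup D_{i-1})\setminus S_t$ in mass at most $r/T$.

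If we can pick $K$ sets, take $Z=D_1\cap S_t$ and $A_i=D_i\setminus(S_t\cup D_1\cup\dots\cup D_{i-1})$. Then $D_i$ differs from $Z\cup A_i$ on mass at most $r/T$ inside $S_t$ and at most $r/T$ outside, and we are done.

Otherwise let $U$ be the union of the picked sets, minus $S_t$. Then $\Pr(U)\le Kr$. At least half of the members are unpicked, and each of these meets $U$ in mass greater than $r/T$. By Fact 3, applied conditionally on $U$, they split into at most $N$ groups within which any two differ inside $U$ on mass at most $r/T^2$. Let $\mathcal F_{t+1}$ be the largest group and $S_{t+1}=S_t\cup U$. The three properties are preserved.

They cannot hold at $t=T$, since a mass would be negative. So the construction ends earlier with the desired sets. □

*Proof of Theorem 6.* (i)⇒(ii). Suppose that the learner uses $n$ labels at accuracy $\epsilon$. Put $K=2n+2$ and $T=\lceil32\alpha\rceil$. We claim that $M(16\epsilon)<2K(2N)^T$, which is a polynomial in $n$.

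If not, take a separated set of that size in some $\mathrm B(h_0,r)$ with $r\ge16\epsilon$, and apply Lemma 3 to the sets $\{h\ne h_0\}$. Let $u_0$ be $h_0$ with its sign flipped on $Z$, and let $u_i$ be $h_0$ with its sign flipped on $Z\cup A_i$. For $i\ge1$, the function $u_i$ is within $r/(16\alpha)$ of its own member of the separated set. So $u_1,\dots,u_K$ are more than $3r/8$ apart. Under the labels $y=u_i(x)$ we have $\alpha\nu+\epsilon\le r/8$. Hence no output is successful for two different indices $i\ge1$.

Fix the unlabeled data and the random bits, and run the learner with the labels $u_0$. Its requests meet at most $n$ of the $A_i$. For all other $i$, the run with labels $u_i$ is identical to this one. So the learner succeeds for at most $n+1=K/2$ indices. But the expected number of successes is at least $3K/4$, a contradiction.

(ii)⇒(iii). A maximal separated subset of $\mathrm B(h_0,r)$ covers it by at most $M(r)$ balls of radius $r/2$. Repeat this $j$ times, where $2^{-j}\le\kappa$. We get a cover of radius $\kappa r$ with at most $M(2^{-j}r)^j$ centers, all within $2r$ of $h_0$. Let $S$ be the set where some center disagrees with $h_0$. Outside $S$, a hypothesis that disagrees with $h_0$ also disagrees with its own center. Therefore $\varphi(h_0,r,\kappa)\le2M(2^{-j}r)^j$.

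(iii)⇒(iv). This follows from Theorem 5, since $\varphi$ is nonincreasing in $\kappa$.

(iv)⇒(i). Take $p=1/4$ and replace each abstention by $+1$. The error is at most four times the risk. □

## 6 Discussion and Open Problems

For separators through the origin under isotropic log-concave distributions, the difficulty of agnostic learning with abstention is governed by $p$. The accuracy $\epsilon$ contributes only a nearly logarithmic factor to the labels and a nearly linear factor to the time. Theorem 2 treats the passive learner as a black box, so any improved passive learner improves the active one.

We obtain polynomial time together with $\tilde O(d)$ labels per round only for small abstention costs. It would be interesting to find the largest cost at which this is possible. Our efficient rule for general $p$ is built from polynomial threshold functions, and one may ask for a rule that abstains on the disagreement of just two separators. Finally, the two bounds of Theorem 5 differ by a factor $V$, by logarithms, and by constants in the arguments of $\psi$. Removing the factor $V$ will need a finer complexity measure.

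## A Useful Facts

**Fact 1** ([16]; see also [11] for the $L_1$ form of (ii))**.** *With probability $1-\delta$, $L_1$ polynomial regression returns a classifier whose error is within $\eta$ of that of the best separator, with the following bounds on time, sample size and evaluation time.*

*(i) $\mathrm{poly}(d^{D(\eta)},\log(1/\delta))$ for every log-concave marginal on $R^d$, where $D(\eta)$ depends only on $\eta$.*

*(ii) $\mathrm{poly}(d^D,1/\eta,\log(1/\delta))$ for every marginal under which each separator is within $\eta/2$ in $L_1$ of a polynomial of degree $D$.*

**Fact 2** (see [5])**.** *Consider a class of events of VC dimension at most $V\ge1$ and $m$ independent samples. Each of the following holds with probability $1-\delta$, simultaneously for all events $A$ in the class.*

*(i) The empirical frequency of $A$ is within $O\big(\sqrt{(V+\ln(1/\delta))/m}\big)$ of $\Pr(A)$.*

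*(ii) It is within $O\big(\sqrt{\Pr(A)L/m}+L/m\big)$ of $\Pr(A)$, where $L=V\ln(2m)+\ln(2/\delta)$.*

**Fact 3** ([14])**.** *For any probability measure and $\gamma\in(0,1)$, a family of sets of VC dimension at most $V\ge1$ splits into $(C/\gamma)^V$ groups of diameter at most $\gamma$ in the symmetric difference metric, where $C$ is universal.*

**Fact 4** ([18, 20])**.** *A two-dimensional marginal of an isotropic log-concave distribution has density at most $Ce^{-c\|v\|}$ at every point $v$, and at least $c$ when $\|v\|\le c$, for universal $C,c>0$.*

## B Probability Estimates for Log-Concave Distributions

**Lemma 4.** *There are universal constants $0<c_0\le1\le C_0$ such that, for isotropic log-concave $x$, unit vectors $w,w'$, and $b\ge0$:*

*(a) $c_0\min(b,1)\le\Pr(|w\cdot x|\le b)\le C_0b$, and $E[(w'\cdot x)^2I(|w\cdot x|\le b)]\le C_0b$.*

*(b) If $r>0$ and $\|u-w\|\le r$, then $\Pr(h_u(x)\ne h_w(x),\ |w\cdot x|>b)\le C_0re^{-c_0b/r}$. In particular, $\rho(h_u,h_w)\le C_0r$.*

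*(c) $\rho(h_w,h_{w'})\ge c_0\|w-w'\|$.*

*Proof.* These estimates are essentially from [2, 4]. Let $v$ be the projection of $x$ on a plane containing the vectors involved, and use Fact 4.

For (a), integrate the two density bounds over a strip.

For (b), the event implies $b<|w\cdot v|\le|(u-w)\cdot v|\le r\|v\|$. So $\|v\|>b/r$, and the direction of $v$ lies in a set of angular measure at most $2\pi r$. Integrate the upper bound in polar coordinates.

For (c), the separators disagree on two wedges, each of angle at least $\|w-w'\|$. Integrate the lower bound over them. □

*Proof of Lemma 1.* Choose $\lambda_0\ge1$ with $2C_0e^{-c_0\lambda_0}\le c_0/18$. For a constant $\gamma>0$, consider on the ball $\|u-w\|\le r$ the convex function
$$F(u)=E\Big[I(x\in T)\max\Big(0,\ 1-\frac{z\,(u\cdot x)}{\gamma r}\Big)\Big].$$
Assume the two hypotheses of the lemma. Writing $w^*=w+(w^*-w)$, Lemma 4(a) gives $E[I(x\in T)(w^*\cdot x)^2]\le4C_0\lambda_0^3r^3$. Where $z=h^*(x)$, the hinge loss of $w^*$ is at most $I(|w^*\cdot x|\le\gamma r)$. Elsewhere it equals $1+|w^*\cdot x|/(\gamma r)$. By Cauchy–Schwarz,
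$$F(w^*)\le\Big(C_0\gamma+\tau+2\sqrt{C_0\lambda_0^3\tau}\,/\gamma\Big)\,r.$$
Choose $\gamma$, and then $\tau\le c_0/18$, so that this is at most $c_0r/36$.

Run projected stochastic subgradient descent on $F/\Pr(T)$, starting from $w$. By Lemma 4(a), $c_0r/2\le\Pr(T)\le C_0\lambda_0r$ and $E[\|x\|^2\mid T]=O(d)$. So the subgradients have second moment at most $G^2=O(d/r^2)$. By the standard bound, after $n$ steps of size $r/(G\sqrt n)$ the average iterate $u$ satisfies
$$E\,F(u)-\min F\le\Pr(T)\,rG/\sqrt n=O\big(r\sqrt{d/n}\big).$$
For a suitable $n=O(d)$, Markov's inequality gives $F(u)\le c_0r/18$ with probability at least $3/4$. In that case $u\ne0$, because $F(0)=\Pr(T)$. The hinge loss dominates $I(h_u(x)\ne z)$, so applying Lemma 4(b) to both $u$ and $w^*$ gives
$$\rho(h_u,h^*)\le F(u)+\tau r+2C_0re^{-c_0\lambda_0}\le c_0r/6.$$
By Lemma 4(c), $u/\|u\|$ is within $r/6$ of $w^*$.

Repeat this $O(\ell)$ times and normalize the results, replacing $0$ by $w$. Each result is always within $2r$ of $w$. Return one that is within $r/3$ of more than half of the results, or any result if there is none. With probability $1-\delta'$, more than half of the results are within $r/6$ of $w^*$. Then such a result exists, and it is within $r/3+r/6=r/2$ of $w^*$. □

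**Lemma 5.** *Let $x$ be a standard Gaussian vector conditioned on $|w\cdot x|\le b$, and let $\eta\in(0,1)$. Every separator $h_u$ is within $O(\eta)$ in $L_1$ of a polynomial of degree $O(\eta^{-2})$, with universal constants.*

*Proof.* Write $u\cdot x=a_1\zeta_1+a_2\zeta_2$. Here $\zeta_1$ is a standard normal conditioned on $[-b,b]$, and $\zeta_2$ is an independent standard normal. Let
$$\zeta=\frac{u\cdot x}{\max(|a_1|\min(b,1),\ |a_2|)}.$$
For a universal $C$, the density of $\zeta$ is at most $C$, and $E|\zeta|^D\le(C\sqrt D)^D$ for all $D\ge1$.

Let $W$ have density $K(t)$ proportional to $(\sin t/t)^4$, and put $\sigma(t)=E\,\mathrm{sign}(t-\eta W)$. Since $E|W|<\infty$,
$$E|\mathrm{sign}(\zeta)-\sigma(\zeta)|\le2\Pr(|\zeta|\le\eta|W|)=O(\eta).$$
The Fourier transform of $K$ is bounded by $1$ and supported in $[-4,4]$, so $|K^{(j)}|\le2\cdot4^j$. As $\sigma'(t)=(2/\eta)K(t/\eta)$, it follows that $|\sigma^{(D)}|\le(4/\eta)^D$. The Taylor polynomial of $\sigma$ at $0$ of degree $D-1$ therefore has $L_1$ error at most
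$$\frac{(4/\eta)^D\,E|\zeta|^D}{D!}\le\Big(\frac{4eC}{\eta\sqrt D}\Big)^D.$$
This is at most $\eta$ for $D=\lceil(8eC/\eta)^2\rceil$. □
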